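\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nhat}{\hat{n}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{One identity for the total variation forms of modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities in a network are often found by maximizing a score called \emph{modularity}. Boyd, Bae, Tai, and Bertozzi [SIAM J.\ Appl.\ Math., 78(5), 2018] proved that this problem has the same solutions as four minimization problems, two stated with graph cuts and two with total variation (TV). They also showed that symmetric convex relaxations have a trivial minimizer, and that a Ginzburg--Landau relaxation converges to the discrete problem.

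We derive all four equivalences from a one-line identity. The four energies belong to a family with a real parameter, and they correspond to the two roots of a quadratic in that parameter. We also give short, self-contained proofs of both relaxation theorems, using a cyclic shift for the first and monotonicity for the second.
\end{abstract}

\section{Introduction}

Many questions about social, biological, and image data come down to dividing a network into communities, that is, groups of nodes with strong ties among themselves. The modularity of Newman and Girvan~\cite{NG} is a standard way to score such a division. We work in the following setting.

\begin{definition}
The graph $G$ has nodes $1,\dots,N$ and a symmetric matrix $W=(w_{ij})$ of nonnegative weights, not all zero. Its degrees $k_i=\sum_j w_{ij}$ form a column vector $k$ whose entries sum to $2m$. We fix a resolution parameter $\gamma>0$, as in~\cite{RB}, and write $c=\gamma/(2m)$.
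\end{definition}

The modularity $Q$ of a partition $A_1,\dots,A_{\nhat}$ of the nodes is given by
\begin{equation}\label{eq:Q}
2mQ=\sum_{\ell=1}^{\nhat}\ \sum_{i,j\in A_\ell}\left(w_{ij}-c\,k_ik_j\right).
\end{equation}

Expressions for $Q$ through edge counts and volumes have long been in use; see, e.g., \cite{RB}. In 2013, Hu, Laurent, Porter, and Bertozzi~\cite{HLPB} recast its maximization as the minimization of TV plus a concave quadratic. Davis and Sethuraman~\cite{DS} later used a splitting into TV and a balance term to study random geometric graphs. Boyd, Bae, Tai, and Bertozzi~\cite{BBTB} gave two cut formulations and two \emph{convex} TV formulations. Their equivalence theorem \cite[Proposition~3.4]{BBTB} underlies the rest of their paper, and we take it as the main result to be reproved.

Our proof replaces their two calculations, which have ten equalities in all, by one calculation with two. It is the shortest proof of the full statement that we know. The theorem is elementary, however, and the margin over what can be assembled from earlier work is small; Section~\ref{sec:forms} says exactly what it is. We also reprove the two relaxation theorems \cite[Theorems~3.8 and~3.9]{BBTB}, removing a step from each. All three statements are due to Boyd et al., and the devices we use are classical. No cited result is needed in any proof.

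Section~\ref{sec:background} recalls cuts and TV. Section~\ref{sec:main} treats the three theorems, and Section~\ref{sec:conclusion} sums up. An appendix holds the $\Gamma$-convergence argument.

\section{Total Variation and Cuts on a Graph}\label{sec:background}

On a graph, the cut of a set plays the role of its perimeter, and TV extends this notion from sets to functions.

\begin{definition}
For a set $A$ of nodes and a vector $f\in\R^N$, put
\[
\vol A=\sum_{i\in A}k_i,\qquad
\Cut(A,A^c)=\sum_{i\in A,\ j\notin A}w_{ij},\qquad
|f|_{TV}=\frac12\sum_{i,j}w_{ij}|f_i-f_j|.
\]
The TV of a matrix with $N$ rows is the sum of the TVs of its columns.
\end{definition}

If $f$ is the indicator vector of $A$, then $|f_i-f_j|$ is $1$ when exactly one of $i,j$ lies in $A$, and is $0$ otherwise. Each such pair occurs in both orders with the same weight, so
\begin{equation}\label{eq:dictionary}
|f|_{TV}=\Cut(A,A^c),\qquad\text{and by definition}\qquad k^Tf=\vol A.
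\end{equation}

\section{The Equivalence Theorem and Two Consequences}\label{sec:main}

We encode partitions by matrices.

\begin{definition}
A \emph{partition} is a list $A_1,\dots,A_{\nhat}$ of disjoint, possibly empty sets that cover the nodes. Its \emph{partition matrix} $u\in\R^{N\times\nhat}$ has the indicator vector of $A_\ell$ as column $\ell$. The set of these matrices is denoted by $\Pi(G,\nhat)$.
\end{definition}

\subsection{Cut and TV Forms of Modularity}\label{sec:forms}

In the statement below, a scalar is subtracted from a vector entrywise.

\begin{theorem}[Four forms of modularity]\label{thm:main}
For every $\nhat$ and every partition $A_1,\dots,A_{\nhat}$, with matrix $u$, each of the following equals $2m(1-Q)$:
\begin{align}
&\text{Balanced cut (I):}&&\sum_{\ell=1}^{\nhat}\Big(\Cut(A_\ell,A_\ell^c)+c\,(\vol A_\ell)^2\Big),\label{eq:cut1}\\
&\text{Balanced cut (II):}&&\sum_{\ell=1}^{\nhat}\Big(\Cut(A_\ell,A_\ell^c)+c\Big(\vol A_\ell-\frac{2m}{\nhat}\Big)^2\Big)+\gamma\frac{2m}{\nhat},\label{eq:cut2}\\
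&\text{Balanced TV (I):}&&|u|_{TV}+c\,\|k^Tu\|_2^2,\label{eq:tv1}\\
&\text{Balanced TV (II):}&&|u|_{TV}+c\,\Big\|k^Tu-\frac{2m}{\nhat}\Big\|_2^2+\gamma\frac{2m}{\nhat}.\label{eq:tv2}
\end{align}
Hence the partitions that minimize any one of them are exactly those that maximize modularity, whether $\nhat$ is fixed or ranges over all positive integers.
\end{theorem}

For fixed $\nhat$, formulas \eqref{eq:tv1} and \eqref{eq:tv2} define convex functions on $\R^{N\times\nhat}$, being nonnegative combinations of absolute values and squares of affine functions. Each form charges a community for its cut and for missing a target volume, which is $0$ in the forms I and $2m/\nhat$ in the forms II. We leave the target free and add the energy to $2mQ$. The cuts and the squared volumes then drop out together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $v_\ell=\vol A_\ell$, and for real $t$ let
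\[
E_t=\sum_\ell\Big(\Cut(A_\ell,A_\ell^c)+c\,(v_\ell-t)^2\Big)+\gamma t.
\]
By \eqref{eq:dictionary}, both forms I are $E_0$ and both forms II are $E_{2m/\nhat}$. Add $E_t$ to \eqref{eq:Q}. The weights inside $A_\ell$ and those in its cut fill the rows of $W$ indexed by $A_\ell$, so they total $v_\ell$. The products $k_ik_j$ with $i,j\in A_\ell$ total $v_\ell^2$. Since $\sum_\ell v_\ell=2m$ and $\gamma=2mc$,
\begin{equation}\label{eq:identity}
2mQ+E_t=\sum_\ell\Big(v_\ell-c\,v_\ell^2+c\,(v_\ell-t)^2\Big)+\gamma t=2m+c\,t\,(\nhat t-2m).
\end{equation}
The last term vanishes at $t=0$ and at $t=2m/\nhat$.
\end{proof}

Identity \eqref{eq:identity} also explains the two targets. For fixed $\nhat$, every $t$ gives a problem equivalent to modularity optimization, but only these two give the exact value $2m(1-Q)$.

For comparison, Boyd et al.\ first transform $Q$ into \eqref{eq:cut1} and then expand \eqref{eq:cut2} separately \cite[(13)--(23)]{BBTB}. The shortest route we can assemble from earlier work takes the first two lines of \cite[(2.5)]{HLPB}, which already give \eqref{eq:cut1}, and follows them with the textbook formula for a variance to reach \eqref{eq:cut2}. The centered squares and the term of order $1/\nhat$ also appear in \cite[Theorem~2.1]{DS}. Our proof rests on the same elementary facts as that route, and saves only its division into two stages. For the forms I alone, we claim no improvement on~\cite{HLPB}.

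\subsection{On convex extensions}

Let $\F$ denote the function \eqref{eq:tv1}, and let $K$ be the convex hull of $\Pi(G,\nhat)$. The next theorem shows why minimizing a convex function over $K$ does not solve the discrete problem.

\begin{definition}
A function on $K$ is \emph{symmetric} if permuting the columns of its argument never changes its value.
\end{definition}

\begin{theorem}[Triviality of convex relaxations]\label{thm:convex}
Let $\tilde\F:K\to\R$ be convex and agree with $\F$ on $\Pi(G,\nhat)$. The matrix $\tilde u$ with all entries equal to $1/\nhat$ lies in $K$, and $\tilde\F(\tilde u)\le\F(u)$ for every $u\in\Pi(G,\nhat)$. If $\tilde\F$ is symmetric, then $\tilde u$ minimizes $\tilde\F$ on all of $K$.
\end{theorem}

\begin{proof}
Let $\sigma$ shift the columns cyclically by one place. This linear map preserves $\Pi(G,\nhat)$ and hence $K$. Each row of any $u\in K$ sums to $1$, and $\nhat$ successive shifts bring each entry of the row to each position once. Therefore
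\[
\tilde u=\frac1{\nhat}\sum_{r=1}^{\nhat}\sigma^r(u)\in K,
\qquad\text{and by convexity}\qquad
\tilde\F(\tilde u)\le\frac1{\nhat}\sum_{r=1}^{\nhat}\tilde\F(\sigma^r(u)).
\]
If $\tilde\F$ is symmetric, the right side is $\tilde\F(u)$. If $u$ is a partition matrix, it is $\F(u)$ in any case, because \eqref{eq:tv1} ignores the order of the columns.
\end{proof}

Without symmetry, $\tilde u$ can fail to be a minimizer on any graph, for any $\nhat\ge2$. Indeed, $h(x)=x^3-x$ is convex on $[0,1]$ and vanishes at $0$ and $1$, so $\F(u)+\lambda h(u_{11})$ is a convex extension for each $\lambda>0$. The only minimizer of $h$ on $[0,1]$ is $3^{-1/2}\ne1/\nhat$. The entry $u_{11}$ takes every value in $[0,1]$ on $K$, and a matrix with $u_{11}=3^{-1/2}$ does better than $\tilde u$ once $\lambda$ is large.

Averaging over a symmetry group is standard \cite[Exercise~4.4]{BV}, and cyclic averaging is a classical device in the theory of inequalities. Guo and Schuurmans~\cite{GS} found the same kind of obstruction for latent variable models. The proof in~\cite{BBTB} averages over all $\nhat!$ permutations and then reindexes by a transposition to show that the columns of the average agree. With $\nhat$ shifts that step is unnecessary, and the average is visibly independent of $u$.

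\subsection{Ginzburg--Landau Approximation}

The discrete constraint can instead be imposed by a penalty. By a \emph{multiwell potential} we mean a continuous function $P:\R^{\nhat}\to[0,\infty)$ whose zeros are exactly the standard basis vectors. Let $L=\diag(k)-W$, and write $u_i$ for row $i$ of $u\in\R^{N\times\nhat}$. For $\epsilon>0$, put
\[
\F_\epsilon(u)=\tr(u^TLu)+c\,\|k^Tu\|_2^2+\frac1\epsilon\sum_{i=1}^NP(u_i).
\]
Let $\F_0$ equal $\F$ on $\Pi(G,\nhat)$ and $+\infty$ elsewhere.

\begin{theorem}[$\Gamma$-convergence]\label{thm:GL}
Suppose that $P(x)\to\infty$ as $\|x\|\to\infty$,\footnote{This follows from the hypothesis $P(x)/\|x\|\to\infty$ of~\cite{BBTB}.} and let $\epsilon_s\to0$ be a positive sequence. Then $\F_{\epsilon_s}$ $\Gamma$-converges to $\F_0$. If $u^s$ minimizes $\F_{\epsilon_s}$ for each $s$, then $(u^s)$ has a convergent subsequence, and the limit of every such subsequence maximizes modularity on $\Pi(G,\nhat)$.
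\end{theorem}

Appendix~\ref{sec:gamma} recalls the definition and proves the theorem.

\section{Conclusion}\label{sec:conclusion}

All four formulations of Boyd et al.\ are instances of the identity \eqref{eq:identity}. It holds because a community's contribution to $2mQ$, added to its balanced cut energy, is an affine function of its volume. The two relaxation theorems need little more: the cyclic shifts of a row-stochastic matrix average to a constant matrix, and the Ginzburg--Landau energies increase as $\epsilon$ decreases.

\appendix
\section{Gamma convergence}\label{sec:gamma}

\begin{definition}
Functions $H_s$ on $\R^{N\times\nhat}$ \emph{$\Gamma$-converge} to $H$ if, at every $u$,
\begin{enumerate}
\item all sequences $u^s\to u$ satisfy $\liminf_s H_s(u^s)\ge H(u)$, and
\item some sequence $u^s\to u$ satisfies $\limsup_s H_s(u^s)\le H(u)$.
\end{enumerate}
\end{definition}

The proofs in \cite{BBTB,vGB} treat the potential on its own and then invoke stability under continuous perturbations. We use instead the standard argument for increasing sequences \cite[Chapter~5]{DM}, written out in full, which handles the whole functional at once.

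\begin{proof}[Proof of Theorem~\ref{thm:GL}]
The quantity
\[
\tr(u^TLu)=\frac12\sum_\ell\sum_{i,j}w_{ij}(u_{i\ell}-u_{j\ell})^2
\]
is nonnegative, and it equals $|u|_{TV}$ when the entries of $u$ are $0$ or $1$. The potential term is zero on $\Pi(G,\nhat)$ and positive elsewhere. Thus the continuous functions $\F_\epsilon$ increase pointwise to $\F_0$ as $\epsilon\downarrow0$, and constant sequences give condition~2. If $u^s\to u$ and $\delta>0$, then
\[
\liminf_s\F_{\epsilon_s}(u^s)\ge\lim_s\F_\delta(u^s)=\F_\delta(u).
\]
Letting $\delta\downarrow0$ gives condition~1.

Now let $u^s$ minimize $\F_{\epsilon_s}$, and let $z$ minimize $\F$ on the finite set $\Pi(G,\nhat)$. Then
\[
\frac1{\epsilon_s}\sum_iP(u^s_i)\le\F_{\epsilon_s}(u^s)\le\F_{\epsilon_s}(z)=\F(z).
\]
By the growth of $P$, the sequence $(u^s)$ is bounded, so it has a convergent subsequence. Condition~1, applied along any such subsequence, shows that its limit $u$ satisfies $\F_0(u)\le\F(z)$. So $u$ is a partition matrix minimizing $\F$ on $\Pi(G,\nhat)$, and it maximizes modularity there by Theorem~\ref{thm:main}.
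\end{proof}

\begin{thebibliography}{9}

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}, Cambridge University Press, 2004.

\bibitem{BBTB}
Z.~M. Boyd, E.~Bae, X.-C. Tai, and A.~L. Bertozzi, \emph{Simplified energy landscape for modularity using total variation}, SIAM J. Appl. Math., 78 (2018), pp.~2439--2464. Numbering follows arXiv:1707.09285.

\bibitem{DM}
G.~Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, Boston, 1993.

\bibitem{DS}
E.~Davis and S.~Sethuraman, \emph{Consistency of modularity clustering on random geometric graphs}, arXiv:1604.03993, 2016.

\bibitem{GS}
Y.~Guo and D.~Schuurmans, \emph{Convex relaxations of latent variable training}, in Advances in Neural Information Processing Systems 20, 2007.

\bibitem{HLPB}
H.~Hu, T.~Laurent, M.~A. Porter, and A.~L. Bertozzi, \emph{A method based on total variation for network modularity optimization using the MBO scheme}, SIAM J. Appl. Math., 73 (2013), pp.~2224--2246. Numbering follows arXiv:1304.4679.

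\bibitem{NG}
M.~E.~J. Newman and M.~Girvan, \emph{Finding and evaluating community structure in networks}, Phys. Rev. E, 69 (2004), 026113.

\bibitem{RB}
J.~Reichardt and S.~Bornholdt, \emph{Statistical mechanics of community detection}, Phys. Rev. E, 74 (2006), 016110.

\bibitem{vGB}
Y.~van Gennip and A.~L. Bertozzi, \emph{$\Gamma$-convergence of graph Ginzburg--Landau functionals}, Adv. Differential Equations, 17 (2012), pp.~1115--1180.

\end{thebibliography}

\end{document}
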